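\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Design for the $N$-link Swimmer at Small Total Bending}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the link lengths and the stroke that maximize the displacement per stroke of a planar swimmer with any number $N\ge3$ of links, in Resistive Force Theory. Each joint angle stays in $[-a,a]$ and travels at most $4a$ per stroke, and the total bending $(N-1)a$ is below a threshold that depends only on the drag ratio. Under these assumptions the full nonlinear problem has a unique optimal design. It is symmetric, and its optimal stroke moves the joints one at a time from one end to the other. For $N=3$ and $a\to0$ we recover the link ratio of Giraldi, Martinon and Zoppello. When $N\to\infty$ and the total bending tends to zero, the joints fill the middle 53\% of the body with an explicit density, and each outer link keeps about 23\% of the length. In this limit the gain is about 53\% over equal links, and about 36\% over the best three-link swimmer with the same total joint travel.
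\end{abstract}

\section{Introduction}

A microscopic swimmer cannot coast. It advances only by changing its shape, and the distance gained in a cycle depends on the stroke and on the proportions of the body. Both have to be chosen when an artificial swimmer is built. The standard test cases are Purcell's three-link swimmer \cite{Purcell,BKS} and its $N$-link extension \cite{ADGZ}, whose motion is given by an ODE in Resistive Force Theory \cite{GH}.

Tam and Hosoi \cite{TH} optimized the three-link swimmer numerically. Giraldi, Martinon and Zoppello \cite{GMZ} then computed the leading term of the displacement for small octagonal strokes and two arms of equal length. They found that it is largest when the ratio of the central link to an arm is $(\sqrt{10}-1)/3$. Wiezel and Or \cite{WO} showed that this ratio does not depend on the shape of the small stroke, and obtained the next term for squares and circles. Large strokes of three-link swimmers are studied through necessary conditions and numerics in \cite{WRJOH,BWO}. Numerical methods for more shape variables or variable lengths are given in \cite{RH,GHRS}. For $N$ equal links, Alouges et al.\ \cite{ADGOW} wrote the leading term as a skew-symmetric form and found the strokes that minimize energy at that order. To our knowledge, the optimal lengths have not been determined for general $N$.

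Here we maximize the exact displacement over all link lengths and over all strokes in which each angle stays in $[-a,a]$ and travels at most $4a$. No symmetry is imposed. We assume that the total bending $\eps=(N-1)a$ is below a threshold which is \emph{independent of $N$}. We prove that the optimal design is unique and symmetric, we identify all optimal strokes, and we locate every joint up to an error $O(N^{-2}+\eps^2)$ (Theorem~\ref{th:design}). Already for $N=3$, this replaces the maximization of a truncated expansion by a global optimality statement for the nonlinear dynamics.

We borrow the description of swimming by a connection and its curvature from \cite{SW,AR}, and a pivot argument from the theory of rankings \cite{ACN}. The design problem resembles that of Fekete points and their equilibrium measure \cite{ST}. We solve it by finding a coordinate along the body in which it is concave, in the spirit of displacement convexity \cite{McCann}.

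Section~\ref{sec:model} sets up the model and computes its Lie brackets for arbitrary lengths. Section~\ref{sec:strokes} finds the optimal stroke and Section~\ref{sec:design} the optimal design. Section~\ref{sec:values} gives numerical values and a sharp bound on what additional links can bring.

\section{Modeling}\label{sec:model}

\textbf{The $N$-link swimmer.}
Let $n=N-1\ge2$ be the number of joints. We scale the total length to $2$ and use the arc length $s\in[-1,1]$. A \emph{design} is a list $\vx$ of joint positions $-1\le x_1\le\dots\le x_n\le1$. With $x_0=-1$ and $x_{n+1}=1$, link $k$ has length $\ell_k=x_{k+1}-x_k$, for $0\le k\le n$. Zero lengths are allowed. The joint angles are $\beta=(\beta_1,\dots,\beta_n)$, and $|\beta|_1=\sum|\beta_i|$. In the frame attached to link $0$ at $s=-1$, the body is the curve
\[
\vr(s)=\int_{-1}^s(\cos\vartheta,\sin\vartheta)\,ds',\qquad \vartheta(s)=\sum_i\beta_i\mathbf 1_{s>x_i}.
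\]
Its position in the fluid is $M(t)\vr(s)$, where $M(t)$ is a rigid motion of the plane, written as a $3\times3$ matrix, and $M(0)=I$.

\medskip\noindent\textbf{Dynamics.}
A point with velocity $\vv$, unit tangent $\ve^\parallel$ and unit normal $\ve^\perp$ feels the force density
\[
-\xi(\vv\cdot\ve^\parallel)\ve^\parallel-\eta(\vv\cdot\ve^\perp)\ve^\perp,\qquad \eta>\xi>0 .
\]
The total force and torque vanish. Equivalently, $\vv$ is orthogonal to the rigid velocity fields for the form $\int(\xi v^\parallel w^\parallel+\eta v^\perp w^\perp)\,ds$. Hence
\begin{equation}\label{eq:ode}
\dot M=M\sum_i\vA_i(\vx,\beta)\dot\beta_i ,
\end{equation}
where the infinitesimal rigid motion $\vA_i$ has coordinates $-\mathbf G^{-1}\mathbf b_i$. Here $\mathbf G$ is the Gram matrix of the fields $\ve_x,\ve_y,\vr^\perp$, and $\mathbf b_i$ lists their products with $(\vr(s)-\vr(x_i))^\perp\mathbf 1_{s>x_i}$.

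Throughout, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $\eta/\xi$. They never depend on $n$, on the design or on the stroke.

The entries of $\mathbf G$ and $\mathbf b_i$ are iterated integrals of order at most three of trigonometric functions of $\vartheta$. They are therefore polynomials of degree at most three in the $\ell_k$, with coefficients entire in $\beta$ and uniformly bounded for complex $|\beta|_1\le1$. Since $\sum\ell_k=2$, these polynomials and their partial derivatives are uniformly bounded. Moreover $\mathbf G$ differs by $O(|\beta|_1)$ from the invertible matrix of a straight rod. So there is $\eps_1>0$ such that, for complex $|\beta|_1\le\eps_1$,
\begin{equation}\label{eq:reg}
\vA_i\text{ is holomorphic in }\beta,\text{ and its derivatives of order }\le4\text{ in }(\ell,\beta)\text{ are }O(1).
\end{equation}

\medskip\noindent\textbf{Lie brackets.}
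In the body frame, the bracket of the control fields of two joints $i<j$ is
\[
\Omega_{ij}=\partial_{\beta_i}\vA_j-\partial_{\beta_j}\vA_i+[\vA_i,\vA_j].
\]
We compare it with the polynomial
\begin{equation}\label{eq:K}
K(x,y)=(1+x)(y-x)(1-y)(3+x-y+xy).
\end{equation}
Let $\kappa(x,y)=K(\min(x,y),\max(x,y))$ and $\kappa_{ij}=\kappa(x_i,x_j)$. The two joints cut the body into parts of lengths $\lambda_1=1+x_i$, $\lambda_2=x_j-x_i$, $\lambda_3=1-x_j$. The last factor of $K(x_i,x_j)$ is $2\lambda_1+2\lambda_3-\lambda_1\lambda_3$, so
\begin{equation}\label{eq:Kbounds}
\lambda_1\lambda_2\lambda_3(\lambda_1+\lambda_3)\le\kappa_{ij}\le4\lambda_1\lambda_2\lambda_3 .
\end{equation}
We claim that, for $|\beta|_1\le\eps_1$,
\begin{equation}\label{eq:Omega}
|\Omega_{ij}(\beta)|\le C\kappa_{ij},\qquad |\Omega_{ij}(\beta)-\Omega_{ij}(0)|\le C|\beta|_1\kappa_{ij}.
\end{equation}

Fix a complex $\beta$ and the proportions of the links within each part. By \eqref{eq:reg}, $\Omega_{ij}$ has bounded $C^3$ norm on the triangle $\lambda_1+\lambda_2+\lambda_3=2$. It vanishes for $\lambda_2=0$, because $\vA_i=\vA_j$ then depends on $\beta_i,\beta_j$ only through their sum. Now attach the frame to link $i$ at joint $i$. This conjugates $\Omega_{ij}$ by a matrix that is bounded together with its inverse and its derivatives. In the new frame, joint $i$ moves only the first part and joint $j$ only the third. Thus $\vA_i$ contains the factor $\lambda_1^2$ and $\vA_j$ the factor $\lambda_3^2$, and $\partial_{\lambda_1}\partial_{\lambda_3}\Omega_{ij}=0$ at $\lambda_1=\lambda_3=0$. For $\lambda_1=0$ we have $\vA_i=0$ and $\partial_{\beta_i}\vA_j=0$, so $\Omega_{ij}=0$. The same holds for $\lambda_3=0$. Integrating mixed derivatives over rectangles gives
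\[
|\Omega_{ij}|\le C\min\{\lambda_1\lambda_2,\ \lambda_2\lambda_3,\ \lambda_1\lambda_3(\lambda_1+\lambda_3)\}.
\]
One of the three lengths is at least $2/3$, so the first bound in \eqref{eq:Omega} follows from \eqref{eq:Kbounds}. The second follows from the Schwarz lemma for $z\mapsto\Omega_{ij}(z\beta)-\Omega_{ij}(0)$.

\medskip\noindent\textbf{Displacement over a small stroke.}
A \emph{stroke} is an absolutely continuous closed curve $\beta:[0,T]\to\mathbb R^n$. Its joint travels, signed areas and net motion are
\[
V_i=\int_0^T|\dot\beta_i|\,dt,\qquad S_{ij}=\int_0^T\beta_i\dot\beta_j\,dt,\qquad H=M(T).
\]
Since $\beta_i$ stays within $V_i/4$ of the middle of its range, $|S_{ij}|\le V_iV_j/4$. Let $\mathsf E$ be the infinitesimal translation along $-\ve_x$, and put $\gamma=(\eta-\xi)/(16\xi)$. We show that if $|\beta(t)|_1\le\eps\le\eps_1$ and $\sum V_i\le4\eps$, then
\begin{equation}\label{eq:exp}
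H=I+\gamma\sum_{i<j}\kappa_{ij}S_{ij}\,\mathsf E+O\Bigl(\eps\sum_{i<j}\kappa_{ij}V_iV_j\Bigr).
\end{equation}

For a family of curves $\beta(\tau,t)$, differentiation of \eqref{eq:ode} gives
\begin{equation}\label{eq:var}
\partial_t\Bigl[\Bigl(\partial_\tau M-M\sum_i\vA_i\partial_\tau\beta_i\Bigr)M^{-1}\Bigr]
=\sum_{i<j}(\partial_\tau\beta_i\,\partial_t\beta_j-\partial_\tau\beta_j\,\partial_t\beta_i)\,M\Omega_{ij}M^{-1}.
\end{equation}
Take the family $\beta(0)+\tau(\beta(t)-\beta(0))$, $0\le\tau\le1$, along which $M=I+O(\eps)$. The left side integrates over $t$ to $(\partial_\tau H)H^{-1}$. The scalar factor on the right has integral $2\tau S_{ij}$ and $L^1$ norm at most $V_iV_j$. With \eqref{eq:Omega} we obtain \eqref{eq:exp}, with $\Omega_{ij}(0)$ in place of $\gamma\kappa_{ij}\mathsf E$.

It remains to compute $\Omega_{ij}(0)$. Changing $\beta$ to $-\beta$ preserves the areas and reflects the motion in the $x$-axis. Hence $\Omega_{ij}(0)$ commutes with this reflection and is a multiple of $\mathsf E$. Consider a stroke $\tau\beta$ with $\beta(0)=0$ and $\tau\to0$, and write the transverse position of the body as $\tau Y(s,t)+O(\tau^2)$. At first order, the balance laws give $\int Y_t\,ds=\int sY_t\,ds=0$. Therefore $Y=\sum\beta_i\phi_{x_i}$, where
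\[
\phi_y(s)=(s-y)_+-\tfrac14(1-y)^2\bigl(1+(2+y)s\bigr)
\]
is orthogonal to $1$ and $s$. The force balance reads $\xi\int\vv=-(\eta-\xi)\int(\vv\cdot\ve^\perp)\ve^\perp$. So the centroid has the classical axial velocity $8\gamma\tau^2\int Y_sY_t\,ds+O(\tau^3|\dot\beta|_1)$. For $x\le y$,
\begin{align*}
\int\phi_x'\phi_y&=\int_x^1\phi_y=\tfrac18(1+x)(1-y)^2(2x-y+xy),\\
\int\phi_y'\phi_x&=\int_y^1\phi_x=\tfrac18(1+x)^2(1-y)(2y-x-xy).
\end{align*}
The difference is $-K(x,y)/8$. Thus $\Omega_{ij}(0)=\gamma\kappa_{ij}\mathsf E$, and \eqref{eq:exp} is proved. For three links with equal arms this is the bracket computed in \cite{GMZ}.

\section{Optimal strokes}\label{sec:strokes}

\textbf{Optimal control problem.}
We measure the displacement by the largest net distance covered by a point of the body,
\[
D(\vx,\beta)=\max_s|H\vr(s)-\vr(s)|,
\]
where $\vr$ is the initial shape. For a stroke without net rotation, as required in \cite{GMZ}, this is the length of the translation. Given $a>0$, we set $\eps=na$ and consider
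\[
(OCP)\quad\left\{
\begin{array}{l}
\max D(\vx,\beta)\ \text{ over all designs $\vx$ and strokes $\beta$ such that}\\[2pt]
|\beta_i(t)|\le a\quad\text{and}\quad V_i\le4a\qquad(1\le i\le n,\ 0\le t\le T).
\end{array}\right.
\]
Such strokes are called \emph{admissible}. The bound on $V_i$ takes the place of the speed limit of \cite{GMZ} and restricts each joint to the travel of one full beat. It holds whenever each angle rises once and falls once, as in an octagonal or elliptical stroke. From now on $\eps\le\eps_0$, where $\eps_0$ is small and depends only on $\eta/\xi$.

\medskip\noindent\textbf{The sweep.}
Starting from $(-a,\dots,-a)$, raise $\beta_1,\dots,\beta_n$ to $a$ one after the other, then lower them in the same order. We call this stroke the \emph{sweep}. For $n=2$ it is Purcell's square. It achieves the largest admissible area $S_{ij}=4a^2$ for all $i<j$ at once.

This property characterizes it. Indeed, it forces $V_k=4a$ for all $k$. It also forces, at almost every time when $\dot\beta_k\ne0$, that $\beta_i=a\operatorname{sgn}\dot\beta_k$ for $i<k$ and $\beta_j=-a\operatorname{sgn}\dot\beta_k$ for $j>k$. The curve then runs forward along the polygon of the sweep, exactly once.

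The second half of the sweep is the mirror image of the first (see \cite{GO} for such symmetries). In complex notation, if the first half gives the motion $z\mapsto w+e^{\mathrm i\theta}z$, the second gives $z\mapsto\bar w+e^{-\mathrm i\theta}z$. Their product $H^*$ is the translation by $-\Delta e^{\mathrm i\theta/2}$, where
\begin{equation}\label{eq:Delta}
\Delta=-2\bigl(w_1\cos\tfrac\theta2+w_2\sin\tfrac\theta2\bigr),\qquad w=w_1+\mathrm iw_2,\qquad \theta=O(\eps).
\end{equation}
Define
\[
F(\vx)=\sum_{i<j}K(x_i,x_j).
\]
By \eqref{eq:exp}, for all designs and admissible strokes,
\begin{equation}\label{eq:rough}
\Delta(\vx)=4\gamma a^2F(\vx)(1+O(\eps)),\qquad D(\vx,\beta)\le4\gamma a^2F(\vx)(1+C\eps).
\end{equation}
Placing $\lfloor n/2\rfloor$ joints at $-1/3$ and the others at $1/3$ gives
\begin{equation}\label{eq:trial}
\max F\ge\tfrac29n^2\cdot\tfrac{160}{243}>\tfrac17n^2 .
\end{equation}
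So designs with $F<n^2/8$ are strictly beaten, whatever their stroke. For the rest of this section we assume $F(\vx)\ge n^2/8$. Since $\kappa_{ij}\le8(1-x_i^2)$ by \eqref{eq:Kbounds}, this implies
\begin{equation}\label{eq:central}
\sum_{i<n}(1-x_i^2)\ge n/64 .
\end{equation}

To prove that the sweep is exactly optimal, we need an error term that vanishes with the \emph{deficit} $\delta=\sum_{i<j}\kappa_{ij}(4a^2-S_{ij})$. The next three steps show that every admissible stroke satisfies
\begin{equation}\label{eq:goal}
D(\vx,\beta)\le|\Delta-\gamma\delta|+C\eps\delta .
\end{equation}

\medskip\noindent\textbf{Reduction to flips.}
Cut $[-a,a]$ into $\nu$ equal cells and extend $\beta$ periodically. Replace each $\beta_i(t)$ by the last grid value it has visited, or by a fixed neighbouring grid value if it visits none. Perform the resulting jumps one at a time, as continuous steps. No $V_i$ increases. As $\nu\to\infty$, these strokes converge uniformly to $\beta$ after reparametrization, with bounded length. The areas converge, and so does $H$, by \eqref{eq:var} applied to the straight homotopy. It is thus enough to treat grid strokes. By adding steps that are immediately undone, we may suppose that each angle makes exactly $\nu$ steps up and $\nu$ steps down.

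Now split joint $i$ into $\nu$ joints located at $x_i$, indexed by $\mathbb Z/\nu\mathbb Z$, with angles $\pm a/\nu$ adding up to $\beta_i$. Let those in the upper position form a cyclic interval. An upward step of $\beta_i$ advances the front of this interval, and a downward step advances its rear. Each new joint then goes up once and down once. The splitting leaves $\eps$, $F/n^2$, $D$, $\Delta$ and $\delta$ unchanged.

Since our constants do not depend on $n$, it suffices to prove \eqref{eq:goal} for strokes made of $2n$ successive \emph{flips}, in which each angle passes once from $-a$ to $a$ and once back.

\medskip\noindent\textbf{Choice of a pivot.}
Only the order of the flips matters. We take the period equal to $1$ and mark the flips by generic instants. Joint $i$ goes up at $p_i$ and down at $q_i$, where $p_i<q_i<p_i+1$ and $(p_i,q_i)$ is defined up to an integer shift. We have $S_{ij}\in\{0,\pm4a^2\}$. Call a pair $i<j$ \emph{good} if $S_{ij}=4a^2$, and \emph{bad} otherwise. Then
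\[
B:=\sum_{\text{bad}}\kappa_{ij}\le\delta/(4a^2).
\]
A pair is good exactly when, after a shift of $(p_j,q_j)$,
\begin{equation}\label{eq:aligned}
p_i<p_j<q_i<q_j<p_i+1 .
\end{equation}
In that case the midpoints $m_i=(p_i+q_i)/2$ satisfy $0<m_j-m_i<1/2$. We claim that the shifts can be fixed once and for all so that the pairs violating \eqref{eq:aligned} have total weight $\sum\kappa_{ij}\le CB$.

By \eqref{eq:central}, at least $n/128$ joints $l$ satisfy $1-x_l^2\ge1/128$. Take one of them as a pivot, and choose the shifts so that $0<m_l<1$ and $|m_i-m_l|<1/2$ for all $i$. Suppose that a good pair $i<j$ violates \eqref{eq:aligned}. Then $-1<m_j-m_i<-1/2$, and so
\[
m_l-\tfrac12<m_j<m_l<m_i<m_l+\tfrac12 .
\]
It follows that $(i,l)$ is bad if $i<l$, and that $(l,j)$ is bad if $l<j$. In these respective cases, \eqref{eq:Kbounds} and the choice of $l$ give $\kappa_{il}\ge c(x_l-x_i)(1+x_i)$ and $\kappa_{lj}\ge c(x_j-x_l)(1-x_j)$. As $x_j-x_i\le(x_l-x_i)_++(x_j-x_l)_+$, we get
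\[
\kappa_{ij}\le C(\kappa_{il}\mathbf 1_{i<l}+\kappa_{lj}\mathbf 1_{l<j}).
\]
The good pairs violating \eqref{eq:aligned} therefore weigh at most $Cn$ times as much as the bad pairs containing $l$. The average of this bound over the possible pivots is at most $CB$, which proves the claim.

\medskip\noindent\textbf{Sorting the flips.}
All the instants now lie in $(-1,2)$. Move them linearly to generic final values
\[
0<p_1^*<\dots<p_n^*<q_1^*<\dots<q_n^*<1,
\]
which describe the sweep. The inequalities $p_i<q_i<p_i+1$ persist, and so does \eqref{eq:aligned} for each pair that satisfies it initially. The stroke read on $[0,1]$ changes by two kinds of events, which occur one at a time.

First, a flip may cross an integer. This conjugates $H$ by the motion due to that flip, which is $I+O(a)$. There are at most $Cn$ such events. Accumulating the conjugations, we obtain a rigid motion $Z=I+O(\eps)$, initially $I$, such that these events leave $ZHZ^{-1}$ unchanged.

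Second, two consecutive flips of joints $i<j$ may be exchanged. This happens at most $C$ times for each pair, and never for a pair that satisfies \eqref{eq:aligned} initially. It replaces $H$ by $M_0H_\square M_0^{-1}H$. Here $M_0=I+O(\eps)$ is the motion before the two flips, and $H_\square$ is the net motion for a square of side $2a$ in the plane $(\beta_i,\beta_j)$. The signed area $\pm4a^2$ of the square is the change in $S_{ij}$. By \eqref{eq:exp}, $ZHZ^{-1}$ changes by
\[
\pm4a^2\gamma\kappa_{ij}\mathsf E+O(\eps a^2\kappa_{ij}).
\]

The main terms add up to $\gamma\delta\mathsf E$, and the errors to $O(\eps a^2B)=O(\eps\delta)$. The original stroke thus has
\[
H=ZH^*Z^{-1}-\gamma\delta\mathsf E+O(\eps\delta).
\]
The first term is the translation by $\Delta\ve$, for a unit vector $\ve=-\ve_x+O(\eps)$. Each point of the body is therefore moved by $(\Delta-\gamma\delta)\ve+O(\eps\delta)$, which is \eqref{eq:goal}.

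Reversing a stroke preserves $D$ and changes the signs of the areas, so we may assume $\delta\le4a^2F$. Then \eqref{eq:rough} gives $\Delta\ge\gamma\delta(1-C\eps)$, and hence $|\Delta-\gamma\delta|\le\Delta-\gamma\delta+C\eps\delta$. We have proved the following.

\begin{theorem}\label{th:stroke}
There is $\eps_0>0$, depending only on $\eta/\xi>1$, with the following property. If $n\ge2$, $na\le\eps_0$ and $F(\vx)\ge n^2/8$, then every admissible stroke, oriented so that $\sum_{i<j}\kappa_{ij}S_{ij}\ge0$, satisfies
\[
D(\vx,\beta)\le\Delta(\vx)-\frac\gamma2\sum_{i<j}\kappa_{ij}(4a^2-S_{ij}).
\]
In particular the sweep is optimal for this design. If all links have positive length, it is the only optimal stroke, up to speed, starting point and direction of travel.
\end{theorem}

\section{Optimal swimmer design}\label{sec:design}

By \eqref{eq:rough}, \eqref{eq:trial} and Theorem~\ref{th:stroke}, the optimal designs are exactly the maximizers of the continuous function $\Delta$. They exist and satisfy $F\ge n^2/8$. We write
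\[
\Delta=4\gamma a^2(F+R)
\]
and denote $\partial/\partial x_i$ by $\partial_i$. The arguments below also apply to $F$ itself, on setting $R=0$.

\medskip\noindent\textbf{The nonlinear remainder.}
We first prove that, for all designs,
\begin{gather}
|R|\le C\eps^2n^2,\qquad|\partial_iR|+|\partial_i^2R|\le C\eps^2n,\qquad|\partial_i\partial_jR|\le C\eps^2\quad(i\ne j),\label{eq:R}\\
|(\partial_{i+1}-\partial_i)R|\le C\eps^2\quad\text{if }x_i=x_{i+1}.\label{eq:Rsplit}
\end{gather}
Give joint $i$ its own amplitude $a_i$ in the sweep. By \eqref{eq:reg}, \eqref{eq:Delta} and Gronwall's lemma, $\Delta$ and its $\vx$-derivatives of order at most two are holomorphic and $O(1)$ for complex $|\va|_1\le\eps_1$. They are even in $\va$, by mirror symmetry. When $a_i=0$, $\Delta$ does not depend on $x_i$. For $|\va|_1\le\eps_1/2$, Cauchy's estimates therefore give
\[
|\partial_i\Delta|+|\partial_i^2\Delta|\le C|a_i|,\qquad|\partial_i\partial_j\Delta|\le C|a_ia_j|\quad(i\ne j).
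\]
They also give $\partial_k\Delta=\Lambda_ka_k+O(|a_i|^2+|a_{i+1}|^2)$ for $k=i,i+1$, where $\Lambda_k$ is $\partial_{a_k}\partial_k\Delta$ at $a_i=a_{i+1}=0$. If $x_i=x_{i+1}$, removing either joint leaves the same swimmer, so $\Lambda_i=\Lambda_{i+1}$.

Now take all amplitudes equal to $z/n$. Each of the quantities $\Delta$, $\partial_i\Delta$, $\partial_i^2\Delta$, $\partial_i\partial_j\Delta$, and $(\partial_{i+1}-\partial_i)\Delta$ at $x_i=x_{i+1}$, is even and holomorphic for $|z|\le\eps_1/2$. It is $O(n^{-m})$, with $m=0,1,1,2,2$ respectively. At $z=\eps$ it thus differs from its Taylor polynomial of degree two by $O(n^{-m}\eps^4)$. By \eqref{eq:rough}, that polynomial for $\Delta$ is $4\gamma z^2F/n^2$. Division by $4\gamma\eps^2/n^2$ yields \eqref{eq:R} and \eqref{eq:Rsplit}.

\medskip\noindent\textbf{The joints avoid the ends.}
We show that an optimal design satisfies $|x_i|<b$ for all $i$, where $b=7/12$. Put
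\[
g(x)=(1-x^2)(3+x^2)=K_y(x,x)=-K_x(x,x),
\]
where subscripts denote derivatives in the first and second variables. Expanding \eqref{eq:K} gives the identity
\[
W(z,y):=K(z,y)+\tfrac12(1-y)K_y(z,y)=(1-y)(1-z^2)\bigl(1+z+\tfrac12(1-y)^2\bigr).
\]
In particular $W$ is nonincreasing in $y$. We compare it with the effect of moving a joint to a random position. Let $\sigma$ be the probability measure with density $(0.6-t)/0.72$ on $[-0.6,0.6]$, and let $U_\sigma(z)=\int\kappa(z,t)\,d\sigma(t)$. We claim that
\begin{equation}\label{eq:cert}
U_\sigma(z)-W(z,y)\ge0.002\,(1-z^2)\qquad\text{for }b\le y\le1,\ -1\le z\le y .
\end{equation}

For $|z|\le0.6$, integration gives exactly
\[
0.72\,U_\sigma(z)=0.34128+0.252z-0.03888z^2-0.7048z^3+\omega(z),
\]
with $\omega(z)=-\frac1{10}z^4+\frac7{30}z^5-\frac1{10}z^6+\frac1{10}z^7$. Also $0.72\,W(z,b)\le(1-z^2)(0.3261+0.3z)$. Hence
\[
0.72\,(U_\sigma-W)\ge0.01518-0.048z+0.28722z^2-0.4048z^3+\omega(z).
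\]
For $z\le0$ the quadratic and cubic terms dominate $\omega$, and the right side exceeds $0.015$. For $0\le z\le0.6$ we have $\omega(z)\ge z^4(0.2z-0.1)\ge-0.0006$, and the other terms are at least
\[
0.0022+(0.6-z)(0.405z^2-0.044z+0.0216)\ge0.0022 .
\]
On $[0.6,1]$, the function $U_\sigma(z)/(1-z)$ is a concave quadratic with end values $1.14432$ and $1.4464$, while $W(z,y)\le W(z,z)=\frac12(1-z)g(z)\le1.0752(1-z)$. On $[-1,-0.6]$, the function $U_\sigma(z)/(1+z)$ is a concave quadratic with end values $2.0736$ and $1.00608$, while $W(z,b)\le0.41(1+z)$. This proves \eqref{eq:cert}.

Suppose now that $\vx$ is optimal and that $y=x_n\ge b$. Move the last joint to a position $t$ and relabel the joints. By optimality and \eqref{eq:R},
\[
\sum_{j<n}\kappa(x_j,t)\le\sum_{j<n}K(x_j,y)+C\eps^2n|t-y| .
\]
Letting $t\uparrow y$ gives $\sum_{j<n}K_y(x_j,y)\ge-C\eps^2n$. (If $x_j=y$, the left derivative is $-g(y)\le K_y(y,y)$.) Integrating the same inequality against $\sigma$ and combining the two results, we find
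\[
\sum_{j<n}\bigl(U_\sigma(x_j)-W(x_j,y)\bigr)\le C\eps^2n .
\]
For small $\eps_0$ this contradicts \eqref{eq:central} and \eqref{eq:cert}. So $x_n<b$, and the reflected argument gives $x_1>-b$.

\medskip\noindent\textbf{A coordinate in which the problem is concave.}
The function $K$ is not concave: at a point $(x,x)$ with $x\neq0$ its Hessian has determinant $-g'(x)^2<0$. We replace each position $x$ by
\[
u(x)=\int_0^xg(s)\,ds=3x-\tfrac23x^3-\tfrac15x^5 .
\]
Let $-b\le x\le y\le b$ and $d=y-x$. From \eqref{eq:K} we compute $K_{xy}=8-d(10+6xy)$ and
\begin{gather*}
g(y)K_{yy}-g'(y)K_y+g(x)K_{xy}=-2(1+x)\,d^2\,Q(x,y),\\
Q(x,y)=8-x-6y+(5x^2+14xy+12y^2)-3y(1-x)(x^2+xy+y^2).
\end{gather*}
Let $(u(x),u(y))$ move with constant velocity, and write $\dot x=g(x)\varphi$, $\dot y=g(y)\psi$. Using $K(x,y)=K(-y,-x)$ for the $x$-derivatives, we obtain
\begin{equation}\label{eq:Kdd}
\begin{split}
\ddot K={}&-g(x)g(y)K_{xy}(\varphi-\psi)^2\\
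&-2d^2\bigl[g(x)(1-y)Q(-y,-x)\varphi^2+g(y)(1+x)Q(x,y)\psi^2\bigr].
\end{split}
\end{equation}
We claim that
\begin{equation}\label{eq:concave}
\ddot K\le-c\,d^2(\varphi^2+\psi^2).
\end{equation}
The form $5x^2+14xy+12y^2$ is nonnegative, so $Q\ge8-7b-9b^3(1+b)>1$. This settles the case $K_{xy}\ge0$.

Suppose that $K_{xy}<0$. Then $d>8/(10+6b^2)>b$, so $p=-x$ and $y$ are positive. The function $(p+y)(10-6py)$ increases in each variable on $[0,b]^2$ and is less than $8$ at $(1/4,b)$. Hence $p,y>1/4$. From $5(p-y)^2\ge0$ and $p^2-py+y^2\le b^2$ we get
\[
Q(x,y)\ge8+p-6y-4py+7y^2-3b^2y(1+p).
\]
The right side decreases in both variables on $[1/4,b]^2$ and exceeds $5.16$ at $(b,b)$. On the other hand, $py\ge b(d-b)$ gives
\[
\frac{|K_{xy}|}{d^2}\le\frac{10+6b^2}d-\frac8{d^2}-6b<0.944,
\]
because the middle expression increases up to $d=2b$. Since $g(x)/(1+x)\le(1+b)(3+b^2)<5.29$, we conclude that
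\[
g(x)|K_{xy}|<5(1+x)d^2,\qquad Q(x,y)>5.16 .
\]
The same bounds hold at $(-y,-x)$. Inserting them and $(\varphi-\psi)^2\le2\varphi^2+2\psi^2$ in \eqref{eq:Kdd} proves \eqref{eq:concave}.

\medskip\noindent\textbf{Uniqueness and symmetry.}
By \eqref{eq:concave}, the set $\mathcal K$ of designs with all $|x_i|\le b$ and $F\ge n^2/8$ is convex in the coordinates $u_i=u(x_i)$. It contains every optimal design. Since $\kappa(x,y)\le4|x-y|$, on $\mathcal K$ we have $n^2/8\le F\le4n\sum_j|x_j-x_i|$ for each $i$. Hence $\sum_j(x_j-x_i)^2\ge cn$. Summing \eqref{eq:concave} over the pairs gives
\begin{equation}\label{eq:hess}
\nabla_u^2F\le-cn\,I\quad\text{on }\mathcal K .
\end{equation}
By \eqref{eq:R}, $\nabla_u^2R$ has operator norm at most $C\eps^2n$ on $\mathcal K$. So $F+R$ is strictly concave there, and its maximizer $\vx^*$ is unique. Likewise $F$ has a unique maximizer $\vx^0$. Both designs are symmetric, because $(OCP)$ and $F$ are unchanged when the body is read from the other end.

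No two joints coincide. Otherwise, let $x_i=\dots=x_j$ be a maximal cluster, with $i<j$. Its extreme joints can move outwards, so optimality gives $(\partial_j-\partial_i)(F+R)\le0$. But \eqref{eq:Rsplit} gives $(\partial_{k+1}-\partial_k)(F+R)=2g(x_k)+O(\eps^2)>0$ for $i\le k<j$, a contradiction. Thus $\vx^*$ and $\vx^0$ are interior critical points of $F+R$ and $F$.

We shall locate them with the estimate
\begin{equation}\label{eq:stab}
|\vx-\vx^0|_\infty\le\frac Cn|\nabla F(\vx)|_\infty\qquad(\vx\in\mathcal K).
\end{equation}
To prove it, let $\zeta_i=u(x_i)-u(x_i^0)$ and $f=\nabla_uF(\vx)$. Then $f=\mathcal H\zeta$, where $\mathcal H$ is the average of $\nabla_u^2F$ on a segment in $\mathcal K$. By \eqref{eq:hess}, $|\zeta|_1\le\sqrt n\,|\zeta|_2\le C|f|_\infty$. The diagonal entries of $\mathcal H$ are at most $-cn$ and the others are $O(1)$. Row $i$ therefore gives $cn|\zeta_i|\le|f_i|+C|\zeta|_1$, and \eqref{eq:stab} follows. Since $\nabla F=-\nabla R$ at $\vx^*$, we get in particular $|\vx^*-\vx^0|_\infty\le C\eps^2$.

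\medskip\noindent\textbf{The density of joints.}
We look for a density whose potential for the kernel $\kappa$ is constant on its support. Let $\rho$ be the even solution on $(-1,1)$ of
\begin{equation}\label{eq:rho}
g\rho''+3g'\rho'-(2+30x^2)\rho=0,\qquad\rho(0)=1 .
\end{equation}
Its Taylor coefficients satisfy, for even $m\ge0$ and with $\rho_{-2}=0$,
\[
3(m+1)(m+2)\rho_{m+2}=(2m^2+10m+2)\rho_m+(m+3)(m+4)\rho_{m-2}.
\]
Thus $\rho=1+\frac13x^2+\frac{10}9x^4+\frac{454}{405}x^6+\cdots$. By induction these coefficients are positive, and $\rho_m\le m/5$ for $m\ge6$. Define $h$ and $J$ by
\begin{equation}\label{eq:hJ}
\int_0^h(8-10t+2t^3)\rho(t)\,dt=3,\qquad
J=\frac{\int_0^h(3t-4t^2+t^3)\rho(t)\,dt}{\int_0^h\rho(t)\,dt}.
\end{equation}
The terms of degree above $12$ contribute less than $2.5\cdot10^{-5}$ to $\int_0^{0.534}\rho$. Without them, for the upper limits $0.533$ and $0.534$, the first integral is $2.99919$ and $3.00282$, and the quotient is $0.46606$ and $0.46638$, to five decimals. The integral increases with its upper limit on $(0,1)$, and so does the quotient between these two values. Hence $h$ is well defined, and
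\[
0.533<h<0.534<b,\qquad0.466<J<0.467 .
\]

Let $U(y)=\int_{-h}^h\kappa(x,y)\rho(x)\,dx$. For $|y|\le h$ it is the sum of a polynomial of degree at most three and of $\int_{-h}^y(K(x,y)-K(y,x))\rho(x)\,dx$, where
\[
K(x,y)-K(y,x)=2g(x)(y-x)+g'(x)(y-x)^2+2(1-x^2)(y-x)^3 .
\]
Therefore $U''''=2(g\rho)''+2(g'\rho)'+12(1-y^2)\rho$, which vanishes by \eqref{eq:rho}. Moreover $U$ is even, and
\[
U''(0)=2g(0)\rho(0)-2\int_0^h(8-10t+2t^3)\rho(t)\,dt=0 .
\]
So $U$ is constant on $[-h,h]$. Let $\chi:[0,1]\to[-h,h]$ be the quantile function of $\rho$, that is, the smooth function defined by $\int_{-h}^{\chi(t)}\rho=t\int_{-h}^h\rho$. Evaluating $U$ at $0$, we obtain
\begin{equation}\label{eq:equil}
\int_0^1\kappa(y,\chi(t))\,dt=J\qquad(|y|\le h).
\end{equation}

Consider the design $\bar x_i=\chi(t_i)$, where $t_i=(2i-1)/(2n)$. Differentiate \eqref{eq:equil} at $y=\bar x_i$ and apply the midpoint rule with $n$ cells. Each cell other than the $i$-th gives an error $O(n^{-3})$. On the $i$-th cell the integrand is $-g(\bar x_i)\operatorname{sgn}(t-t_i)+O(1/n)$, whose integral is $O(n^{-2})$. Hence $\partial_iF(\bar\vx)=O(1/n)$. The same rule applied to \eqref{eq:equil} itself gives $2F(\bar\vx)/n^2=J+O(n^{-2})$.

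For large $n$, $\bar\vx$ therefore lies in $\mathcal K$. Then \eqref{eq:stab} gives $|\bar\vx-\vx^0|_\infty\le Cn^{-2}$, and concavity gives $F(\vx^0)-F(\bar\vx)=O(n^{-2})$. The finitely many other $n$ are covered by enlarging $C$. Together with Theorem~\ref{th:stroke}, this proves our main result.

\begin{theorem}\label{th:design}
There are $\eps_0,C>0$, depending only on $\eta/\xi>1$, such that the following holds for every $n\ge2$ and every $a>0$ with $\eps=na\le\eps_0$.
\begin{enumerate}
\item[(i)] Problem $(OCP)$ has exactly one optimal design $\vx^*$. Its only optimal stroke is the sweep, up to speed, starting point and direction of travel.
\item[(ii)] This design is symmetric, $x_i^*=-x_{n+1-i}^*$, and $-\frac7{12}<x_1^*<\dots<x_n^*<\frac7{12}$.
\item[(iii)] The polynomial $F$ has a unique maximizer $\vx^0$ among designs. With $\chi$ the quantile function of the density $\rho$ on $[-h,h]$ given by \eqref{eq:rho}--\eqref{eq:hJ},
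\[
|x_i^*-x_i^0|\le C\eps^2,\qquad\Bigl|x_i^0-\chi\Bigl(\frac{2i-1}{2n}\Bigr)\Bigr|\le\frac C{n^2}\qquad(1\le i\le n).
\]
\item[(iv)] For a swimmer of total length $L$, the optimal displacement is
\[
\frac{\eta-\xi}{\xi}\,\frac{L\eps^2}{16}\,\bigl(J_n+O(\eps^2)\bigr),\qquad\text{where}\quad J_n=\frac{2F(\vx^0)}{n^2}=J+O(n^{-2}).
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The limits $\vx^0$, $\rho$ and $h$ do not depend on the drag coefficients. By (ii), each outer link is longer than $5L/24$, however many joints are available.

\section{Numerical values}\label{sec:values}

\subsection{Few links, comparison with equal links}

For three links, $\vx^0=(-t,t)$ and $F=2t(1-t)^3(3+t)$. The maximum is at $t=2\sqrt{2/5}-1$, which gives the ratio $2t/(1-t)=(\sqrt{10}-1)/3$ of \cite{GMZ}. For four links, $\vx^0=(-t,0,t)$, where $t\approx0.3598$ is the root in $(0,b)$ of
\[
6-24t+21t^2-5t^4=0 .
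\]
For five links, $\vx^0=(-q,-p,p,q)$, where $(p,q)\approx(0.1385,0.4061)$ solves
\[
3-32p+18p^2-5p^4+4pq(5-q^2)=0,\qquad 9-32q+24q^2-5q^4+2p^2(5-3q^2)=0 .
\]
Table~\ref{tab} compares these designs with equal links, both using the sweep. For equal links, $2F/n^2$ tends to $\frac14\iint\kappa\,dx\,dy=32/105$.

\begin{table}[h]
\centering
\caption{Optimal designs in the limit $\eps\to0$ (rounded values).}\label{tab}
\begin{tabular}{|c|l|ccc|}
\hline
$N$ & link lengths divided by $L$ & $J_n$ & equal links & gain\\
\hline
3 & 0.368, 0.265, 0.368 & 0.3436 & 0.3292 & 4\%\\
4 & 0.320, 0.180, 0.180, 0.320 & 0.4113 & 0.3750 & 10\%\\
5 & 0.297, 0.134, 0.138, 0.134, 0.297 & 0.4352 & 0.3802 & 14\%\\
$\infty$ & 0.233, flexible part 0.533, 0.233 & 0.4661 & 0.3048 & 53\%\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with the best Purcell swimmer}

The constant $J$ also bounds strokes that share the travel unequally among the joints. Let $\mu$ be a probability measure on $[-1,1]$, and draw $m$ joints independently from it. The mean of $2F$ is $m(m-1)\iint\kappa\,d\mu\,d\mu$, and it is at most $m^2J_m$. Letting $m\to\infty$ gives $\iint\kappa\,d\mu\,d\mu\le J$.

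Take any design, and any stroke with total travel $0<P=\sum V_i\le\eps_1$ in which each angle vanishes at some time. Then $|\beta|_1\le P/2$. Let $\mu$ give mass $V_i/P$ to $x_i$. From \eqref{eq:exp} and $|S_{ij}|\le V_iV_j/4$ we obtain, for total length $L$ and any number of links,
\[
D\le\frac{\eta-\xi}{\xi}\,\frac{J}{256}\,LP^2\,(1+CP).
\]
By Theorem~\ref{th:design}(iv) with $P=4\eps$, the constant $J$ cannot be lowered. With two joints, $\iint\kappa\,d\mu\,d\mu\le\frac12\max\kappa=J_2$, so the best constant for three links is $J_2$. For such strokes with a given travel $P\to0$, the supremum of the gain from additional links is thus the factor $J/J_2\approx1.357$.

\section{Conclusion}

For small total bending and the travel of one beat per joint, the displacement problem of the $N$-link swimmer has a unique optimal design, with estimates that are uniform in $N$. The optimal stroke extends Purcell's square. The optimal body has two long rigid ends, and its joints are spread almost evenly over the middle part. We have not computed the threshold $\eps_0$, and our results do not cover the large amplitudes or the speed-limited sequences of strokes simulated in \cite{GMZ}. Since \eqref{eq:exp} holds for all link lengths, it could also serve to study the design problem under a speed limit or with an energy cost.

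\end{document}
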